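# Sharp Bounds for the Limiting Boundary in Anscombe's Asymmetric Model

Claude

*Autonomous unpublished manuscript*

**Short title (for the running head): The Limiting Boundary in Anscombe's Model**

## Abstract

In the asymmetric version of Anscombe's continuous time model, $q$ patients receive the standard treatment for each patient in the trial. Jobjörnsson and Christensen conjectured that the solution for $q=\infty$ is an adequate approximation for moderate $q$. We determine the price of using the limiting boundary for accepting the new treatment while keeping the optimal boundary for rejecting it. Put $\varepsilon=1/(1+2q)$. For every prior and every independent patient horizon with finite means, the Bayes regret grows by a factor of at most $1+\varepsilon$. For each such horizon, uniform priors show that this cannot be improved. Along these priors, the limiting boundary accepts an inferior treatment with probability tending to one, while the optimal rule does so with probability tending to zero.

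For two-point and normal priors with a fixed horizon, the loss is of second order. The worst factor is exactly $(1+\varepsilon)/(1+\log(1+\varepsilon))$ for two-point priors. For normal priors it lies between this number and $1+2\varepsilon^2$.

## 1. Introduction

Anscombe (1963) argued that a trial comparing two treatments should be judged by the total response of all patients concerned, both those enrolled and those treated afterwards. Jobjörnsson and Christensen (2018), cited below as JC, proposed two extensions of his model. In one, the patient horizon is random. In the other, $q$ patients receive the standard treatment $B$ for each patient enrolled in the study of a new treatment $A$. For a flat prior, JC found numerically that the upper boundary, at which $A$ is accepted, settles quickly as $q$ grows. They conjectured that the solution for $q=\infty$ is already adequate for moderate $q$ (JC, Section 8.3.1).

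This paper gives the conjecture a quantitative form and determines how far it holds. The principle of smooth fit suggests that an error of order $1/q$ in the problem should cost only order $1/q^2$. We prove this for two-point and normal priors with a fixed horizon. Our main example shows that it fails for uniform and truncated normal priors, where the loss can be as large as a simple first order bound permits.

We treat the two extensions together and scale the response variance to one. The observed process $S$ is a Brownian motion with drift $\mu$, unit volatility and filtration $(\mathcal F_t)$. The prior $\nu$ for $\mu$ has a finite first moment and gives positive mass to both signs. The horizon $N>0$ has a finite mean and is independent of $(\mu,S)$. By a *model* we mean a prior together with a distribution for $N$. We write $\mathbb P^x$ for the law of $S$ given $\mu=x$, and $\mathbb P$ for the joint law. Set
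$$f(t)=\mathbb E[(N-t)^+],\qquad H(t)=\mathbb E[N\wedge t].$$

A rule consists of a stopping time $\tau\in[0,\infty]$ and an $\mathcal F_\tau$-measurable decision $D$, with $D=1$ for $A$ and $D=-1$ for $B$. Its expected utility is $\mathbb E[\mu((q+1)f(\tau)D-qH(\tau))]$. Subtract this from $(q+1)\mathbb E[N]\,\mathbb E|\mu|$, the utility of giving everyone the better treatment, and divide by $1+2q$. The result is the regret
$$R_\varepsilon(\tau,D)=\mathbb E\big[(\mu^++\varepsilon\mu^-)H(\tau)+(1+\varepsilon)f(\tau)(\mu D)^-\big],\qquad \varepsilon=\frac1{1+2q}.\tag{1.1}$$
The limit $q=\infty$ is the case $\varepsilon=0$.

Let $R^*_\varepsilon$ be the minimal regret and $\tau_\varepsilon$ the smallest optimal stopping time. When $D$ is omitted, the best decision is understood. The limiting rule $\tau_0$ never stops in favour of $B$, and used alone it has unbounded relative regret (Section 2). We therefore read the conjecture as a statement about the upper boundary and study
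$$\hat\tau=\tau_0\wedge\tau_\varepsilon,\qquad Q_\varepsilon=R_\varepsilon(\hat\tau)/R^*_\varepsilon .$$
The rule $\hat\tau$ combines the limiting upper boundary with the optimal lower one. With
$$\Gamma(\varepsilon)=\frac{1+\varepsilon}{1+\log(1+\varepsilon)}=1+\frac{\varepsilon^2}{2}+O(\varepsilon^3),$$
our results for $0\le q<\infty$ are as follows.

| Priors | Horizon | $\sup Q_\varepsilon$ |
|---|---|---|
| all, or only uniform | any given distribution | $1+\varepsilon$ |
| two-point | any given distribution with log-concave $f$ | $\Gamma(\varepsilon)$ |
| normal | fixed | in $[\Gamma(\varepsilon),\,1+2\varepsilon^2]$ |
| two-point, or normal | ranging over all distributions | $1+\varepsilon$ |

The lower bounds hold for every rule with $\tau\le\tau_0$, so a different lower boundary would not help.

Section 2 contains the general upper bound, and Section 3 the example showing that it is sharp. Two-point and normal priors are treated in Sections 4 and 5. Section 6 shows that the results for these priors need a restriction on the horizon. Section 7 discusses applications and limitations. The longer proofs are in the appendices.

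### 1.1. Related literature

For $q=0$, Chernoff and Petkau (1981) computed the optimal rule under a normal prior. Lai et al. (1980) showed that several simple rules are asymptotically optimal, and Garivier et al. (2016) gave finite-horizon frequentist bounds. Simons (1986) compared Bayes rules across symmetric priors for dichotomous responses. The case $q=\infty$ is a one-armed bandit problem of the kind studied by Chernoff and Ray (1965). Boundaries in related testing problems are analysed by Simons et al. (1989) and Ekström and Vaicenavicius (2015) for general priors, and by Campbell et al. (2025) for random deadlines. Scaling and comparison arguments like ours are common in this literature.

The closest earlier result is in Section 6.1 of JC. By matching terms in an assumed expansion, they obtain the nominal p-value boundary $b_p(r,q)\approx r(1+2q)/(1+q)$ for a flat prior and a small fraction $r$ of a fixed horizon. We know of no earlier bound on the regret caused by replacing $q$ with $\infty$.

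The idea behind our example comes from tests of power one. Farrell (1964) showed that such tests satisfy
$$\limsup_{x\downarrow0}\frac{x^2\,\mathbb E^x[\tau]}{\log\log(1/x)}\ge2\,\mathbb P^0(\tau=\infty);$$
see also Robbins and Siegmund (1974) and Jennison et al. (1982). We need an averaged version which is uniform in $\tau$. We prove it by the truncated second moment method familiar from the random energy model of Derrida (1981). The logarithm in $\Gamma$ comes from the classical Bayes test of power one for a simple alternative, for which see Lerche (1986).

## 2. An upper bound for general prior distributions

Let $M_t=\mathbb E[\mu\mid\mathcal F_t]$, $L_t=\mathbb E[\mu^-\mid\mathcal F_t]$ and $g_\varepsilon(y)=y^++\varepsilon y^-$. The best decision at time $\tau$ is the sign of $M_\tau$, and then (1.1) becomes
$$R_\varepsilon(\tau)=\mathbb E[N]\,\mathbb E[g_\varepsilon(\mu)]-\mathbb E[G^\varepsilon_\tau],\qquad G^\varepsilon_t=f(t)g_\varepsilon(M_t).$$
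The process $G^\varepsilon$ is continuous on $[0,\infty]$, non-negative and dominated by a uniformly integrable martingale. Let $V^\varepsilon$ be its Snell envelope. By the general theory for such processes (El Karoui, 1981), $\tau_\varepsilon=\inf\{t:V^\varepsilon_t=G^\varepsilon_t\}$ is the smallest optimal stopping time, and $V^\varepsilon$ stopped at $\tau_\varepsilon$ is a uniformly integrable martingale.

Since $\nu$ has mass on $(0,\infty)$, we have $V^0_t>0$ whenever $f(t)>0$. Hence $M_{\tau_0}>0$ whenever $f(\tau_0)>0$, so $\tau_0$ can only accept $A$. If $M_{\tau_\varepsilon}\ge0$, then $V^0\le V^\varepsilon=G^\varepsilon=G^0$ at time $\tau_\varepsilon$, so $\tau_0\le\tau_\varepsilon$. This justifies our description of $\hat\tau$.

It also follows that $R_\varepsilon(\tau_0)\ge\varepsilon\mathbb E[N]\,\mathbb E[\mu^-]$. For the symmetric prior on $\pm c$ and $\varepsilon>0$, this tends to infinity with $c$, whereas stopping at time $1/c$ has bounded regret. Some lower boundary is therefore needed.

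We now bound $Q_\varepsilon$. To *update* a model at a time $t$ with $f(t)>0$ is to replace the prior by the posterior, and $N$ by $N-t$ given $N>t$. Consider a class of models which is closed under updating. Let $\varphi:[0,1]\to[0,1]$ be continuous, and suppose that every model in the class with $\tau_0=0$ satisfies
$$\mathbb E[M^-_{\tau_\alpha}]\le\varphi(\alpha)\,\mathbb E[\mu^-],\qquad 0<\alpha\le1.\tag{2.1}$$
Put $u=\int_0^\varepsilon\varphi(\alpha)\,d\alpha$. The map $\alpha\mapsto V_0^\alpha$ is convex and Lipschitz, with subgradient $\mathbb E[f(\tau_\alpha)M^-_{\tau_\alpha}]$ at $\alpha$. Hence $V_0^\varepsilon-V_0^0\le uf(0)\mathbb E[\mu^-]$ when $\tau_0=0$.

Now take any model in the class. On the event $F=\{\tau_0<\tau_\varepsilon\}$ we have $f(\tau_0)>0$ and $G^\varepsilon_{\tau_0}=G^0_{\tau_0}=V^0_{\tau_0}$. Applying the last bound to the model updated at $\tau_0$ gives
$$R_\varepsilon(\hat\tau)-R^*_\varepsilon=\mathbb E[V^\varepsilon_{\hat\tau}-G^\varepsilon_{\hat\tau}]=\mathbb E[V^\varepsilon_{\tau_0}-V^0_{\tau_0};F]\le u\,\mathbb E[f(\tau_0)L_{\tau_0};F].$$
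By (1.1), the last expectation is at most $R_\varepsilon(\hat\tau)/(1+\varepsilon)$. Rearranging yields

**Lemma 2.1.** *If a class of models is closed under updating and satisfies (2.1), then throughout the class*
$$Q_\varepsilon\le\frac{1+\varepsilon}{1+\varepsilon-\int_0^\varepsilon\varphi(\alpha)\,d\alpha}.$$

By Jensen's inequality, $\varphi=1$ is always allowed. This gives

**Theorem 2.2.** *In every model, $Q_\varepsilon\le1+\varepsilon=(2+2q)/(1+2q)$.*

To obtain a smaller $\varphi$, we will use that $M^-$ is a uniformly integrable submartingale with limit $\mu^-$. If $\rho\ge\tau_\alpha$ is a stopping time with $M_\rho\ge0$ on $\{\rho<\infty\}$, then
$$\mathbb E[M^-_{\tau_\alpha}]\le\mathbb E[M^-_\rho]=\mathbb E[\mu^-;\rho=\infty].\tag{2.2}$$

Finally, Brownian scaling shows that replacing $(\mu,N)$ by $(c\mu,N/c^2)$ multiplies all regrets by the same constant. An example with horizon $nY$, where the distribution of $Y$ is fixed, is thus also an example with horizon $Y$ and a rescaled prior.

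## 3. Truncated priors

We consider priors under which $A$ may be much better than $B$, but can only be slightly worse. Let $\pi$ be a bounded probability density with a finite first moment, continuous and positive at zero. The prior is $\pi$ conditioned on $[-\delta,\infty)$. Its density is denoted by $\pi_\delta$, and $\pi_0=\lim_{\delta\to0}\pi_\delta(0)$. The uniform distribution on $[-\delta,1]$ is one example.

The horizon is $N=nY$, where $Y>0$ has a fixed distribution with mean one. For a constant $\gamma>0$, set
$$k=\log\frac1\delta,\qquad n=\frac{4\gamma\,k\log k}{\delta^2},\qquad T=\frac1{k\delta^2},\qquad K=2\pi_0\,k\log k .$$
All limits in this section are taken as $\delta\to0$. We write $\phi$ and $\Phi$ for the standard normal density and distribution function, and $\bar\Phi=1-\Phi$.

### 3.1. A lower bound for all rules

The following version of Farrell's bound is proved in Appendix A.

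**Lemma 3.1.** *Uniformly over all stopping times $\tau$,*
$$\int_{k\delta}^{1/k}x\,\mathbb E^x[\tau\wedge T]\,dx\ge\big(\mathbb P^0(\tau>T)-o(1)\big)\,2k\log k.$$

Take any rule and put $a=\mathbb P^0(\tau>T)$. We have $H(\tau)\ge\mathbb P(N>T)(\tau\wedge T)$, and $\mathbb P(N>T)\to1$ because $T/n\to0$. Also, $\pi_\delta\to\pi_0$ uniformly on $[-\delta,1/k]$. The lemma therefore gives
$$\mathbb E[\mu^+H(\tau)]\ge(a-o(1))K.\tag{3.1}$$

For $|x|\le\delta$, the total variation distance between $\mathbb P^x$ and $\mathbb P^0$ on $\mathcal F_T$ is at most $\delta\sqrt T\to0$. Either decision is wrong on one half of $[-\delta,\delta]$, and $f\ge n-T$ on $[0,T]$. Since $n\pi_0\delta^2/2=\gamma K$, we obtain
$$\mathbb E[f(\tau)(\mu D)^-]\ge(n-T)\int_{-\delta}^{\delta}|x|\,\mathbb P^x(\tau\le T,\ xD<0)\,\pi_\delta(x)\,dx=(1-a+o(1))\gamma K.$$
Hence, uniformly over all rules,
$$R_\varepsilon(\tau,D)/K\ge a+(1+\varepsilon)\gamma(1-a)-o(1).\tag{3.2}$$

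### 3.2. Two matching rules

Immediate acceptance of $A$ has regret $((1+\varepsilon)\gamma+o(1))K$, which matches (3.2) at $a=0$.

To match it at $a=1$, let $t_j=(1+1/\log k)^j$ for $j\ge0$. Let $J$ be the first index with $t_J\ge\sqrt k/\delta^2$, so that $J\sim2k\log k$. Put $z=(2\log k+4\log\log k)^{1/2}$. Accept $A$ at the first $t_j$ with $j<J$ and $S_{t_j}\ge z\sqrt{t_j}$. If there is none, stop at $t_J$ and decide by the sign of $S_{t_J}$.

For this rule, $\mathbb P^x(\tau>t_j)\le\Phi(z-x\sqrt{t_j})$. Substituting $v=x\sqrt{t_j}$ gives
$$\mathbb E[\mu^+\tau]\le\mathbb E[\mu^+]+\frac1{\log k}\sum_{j<J}\int_0^\infty v\,\Phi(z-v)\,\pi_\delta(v/\sqrt{t_j})\,dv.$$
Since $\int_0^\infty v\Phi(z-v)\,dv\le(z^2+1)/2$, every integral is $O(z^2)$. For $t_j\ge k$, splitting at $v=2z$ shows that the integral is at most $(\pi_0+o(1))z^2/2$, uniformly in $j$. Only $O(\log^2k)$ indices have $t_j<k$. Thus $\mathbb E[\mu^+\tau]\le(1+o(1))K$.

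Using $H(t)\le t$ and $f\le n$, the other parts of the regret are all $o(K)$:

- Sampling when $\mu<0$ costs $O(\delta^2t_J)=O(\sqrt k)$.
- Wrong acceptances before $t_J$ cost $O(n\delta^2Je^{-z^2/2})=O(K/\log k)$.
- Wrong decisions at $t_J$ cost $O\big(n\int|x|\bar\Phi(|x|\sqrt{t_J})\,dx\big)=O(n/t_J)=O(K/\sqrt k)$.

Together with (3.2), the two rules show that
$$R^*_\varepsilon/K\to\min\{1,(1+\varepsilon)\gamma\},\qquad 0\le\varepsilon\le1.\tag{3.3}$$

### 3.3. Failure of the limiting boundary

Suppose that $1/(1+\varepsilon)<\gamma<1$. Comparing (3.2) with (3.3), first for the limiting problem and then for the given $\varepsilon$, we find
$$\mathbb P^0(\tau_0>T)\to0,\qquad\mathbb P^0(\tau_\varepsilon>T)\to1.\tag{3.4}$$
By (3.2), every rule with $\tau\le\tau_0$ then has regret at least $((1+\varepsilon)\gamma-o(1))K$, while $R^*_\varepsilon\sim K$.

The limits (3.4) also hold under $\mathbb P^x$, uniformly for $|x|\le\delta$. On $\{\tau_0\le T<\tau_\varepsilon\}$ the rule $\hat\tau$ accepts $A$. Given $\mu<0$, it therefore does so with probability tending to one.

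For the optimal rule, (3.1) already accounts for $(1-o(1))K$ of the regret. The remaining terms of (1.1) are thus $o(K)$. They are at least $\varepsilon n\,\mathbb E[\mu^-;D=1]$, so $\mathbb E[\mu^-;D=1]=o(\delta^2)$. Given $\mu<0$, the variable $\mu/\delta$ is asymptotically uniform on $[-1,0]$. Hence $\mathbb P(D=1\mid\mu<0)\to0$. This establishes

**Theorem 3.2.** *Let $q<\infty$ and $1/(1+\varepsilon)<\gamma<1$. In the models above, as $\delta\to0$:*

*(i) every rule with $\tau\le\tau_0$ has regret at least $((1+\varepsilon)\gamma-o(1))R^*_\varepsilon$;*

*(ii) given that $A$ is inferior, $\hat\tau$ accepts it with probability tending to one, and the optimal rule accepts it with probability tending to zero.*

Letting $\gamma\uparrow1$ and rescaling gives

**Corollary 3.3.** *For every $q<\infty$ and every horizon distribution, the supremum of $Q_\varepsilon$ over uniform priors is $1+\varepsilon$. The same holds for truncated normal priors.*

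No other upper boundary can serve both $q$ and $\infty$ to second order. Let $\rho$ be any stopping time at which $A$ is to be accepted, and let $(\tau,D)$ be any rule with $\tau\le\rho$. Take $s=\sqrt{1+\varepsilon}$, $\gamma=1/s$ and $b=\mathbb P^0(\rho>T)$. By (3.2) and (3.3), up to $o(1)$,
$$R_0(\rho,1)/R^*_0\ge sb+1-b,\qquad R_\varepsilon(\tau,D)/R^*_\varepsilon\ge b+s(1-b).$$
Adding these inequalities yields

**Corollary 3.4.** *In the models above with $\gamma=(1+\varepsilon)^{-1/2}$, uniformly over all such $\rho$ and $(\tau,D)$,*
$$\max\Big\{\frac{R_0(\rho,1)}{R^*_0},\frac{R_\varepsilon(\tau,D)}{R^*_\varepsilon}\Big\}\ge\frac{1+\sqrt{1+\varepsilon}}2-o(1).$$

## 4. Two-point priors

Let $\nu$ have atoms at $x_-<0<x_+$, with arbitrary weights. Assume that $f$ is log-concave, as it is for fixed and exponential horizons. This class of models is closed under updating.

The process $\Lambda_t=\mathbb E[\mu^+\mid\mathcal F_t]/L_t$ is a constant multiple of the likelihood ratio. Under $\mathbb P^{x_-}$ it is a geometric Brownian martingale tending to zero. Also, $M_t=L_t(\Lambda_t-1)$, and $L_t/L_0$ is the density of $\mathbb P^{x_-}$ with respect to $\mathbb P$ on $\mathcal F_t$. Therefore $V^\alpha_t=L_t\,v_\alpha(t,\Lambda_t)$, where
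$$v_\alpha(t,\lambda)=\sup_\tau\mathbb E^{x_-}\big[f(t+\tau)\,g_\alpha(\Lambda_\tau-1)\mid\Lambda_0=\lambda\big].$$

Suppose that $\tau_0=0$, and write $\lambda=\Lambda_0>1$. Log-concavity gives $f(t+s)/f(t)\le f(s)/f(0)$ when $f(t)>0$. Hence $v_0(t,\lambda)=f(t)(\lambda-1)$ for all $t$. For $y\ge0$,
$$g_\alpha((1+\alpha)y-1)\le\alpha+(1+\alpha)(y-1)^+,$$
and so
$$v_\alpha(t,(1+\alpha)\lambda)\le\alpha f(t)+(1+\alpha)v_0(t,\lambda)=f(t)\big((1+\alpha)\lambda-1\big).$$

The right hand side is the reward for stopping. Thus $\tau_\alpha\le\rho$, where $\rho$ is the first time that $\Lambda$ reaches $(1+\alpha)\lambda$. Optional stopping gives $\mathbb P^{x_-}(\rho=\infty)=\alpha/(1+\alpha)$. By (2.2), we may take $\varphi(\alpha)=\alpha/(1+\alpha)$ in Lemma 2.1. Its integral is $\varepsilon-\log(1+\varepsilon)$, which proves the inequality in

**Theorem 4.1.** *Let $q<\infty$ and fix a horizon with log-concave $f$. Then $Q_\varepsilon\le\Gamma(\varepsilon)$ for every two-point prior, and the supremum over these priors equals $\Gamma(\varepsilon)$.*

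Sharpness is proved in Appendix B.

## 5. Conjugate normal priors

In this section the horizon is fixed. By scaling, the model with prior $\mathcal N(y,1/p)$ and horizon $N$ is equivalent to the one with prior $\mathcal N(z,1)$ and horizon $n$, where $z=y\sqrt p$ and $n=N/p$. In the latter model,
$$M_t=\frac{z+S_t}{1+t}=z+W_{t/(1+t)},$$
with $W$ a standard Brownian motion under $\mathbb P$. The value is
$$U_\alpha(z,n)=\sup_\tau\mathbb E[(n-\tau)^+g_\alpha(M_\tau)].$$

The function $U_\alpha(z,n)-nz$ is convex in $z$. It lies between $0$ and $(1+\alpha)n\mathbb E[\mu^-]$, which tends to zero as $z\to\infty$. It is therefore non-increasing. Immediate acceptance of $A$ is optimal exactly when $z\ge z_\alpha(n)$, for some $z_\alpha(n)\in(0,\infty]$. This threshold is non-decreasing in both $\alpha$ and $n$, because $U_\alpha(z,n)/n$ is.

For $y\ge0$, let $m(y)$ be the mean of the density proportional to $we^{-yw-w^2/2}$ on $w>0$. Integration by parts shows that $yw+w^2$ has mean $2$ under this density. Hence
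$$y\,m(y)+m(y)^2\le2.\tag{5.1}$$
The key estimate, proved in Appendix C, limits the distance between the two boundaries.

**Lemma 5.1.** *Let $0<\alpha\le1$. If $z_0(n)\le z<z_\alpha(n)$, then $y=z_\alpha(n)$ is finite and $y-z\le\alpha\,m(y)$.*

We use it to verify (2.1). Suppose that $\tau_0=0$, that is, $z\ge z_0(n)$. If $z\ge z_\alpha(n)$, the left hand side of (2.1) vanishes. Otherwise, put $y=z_\alpha(n)$ and $d=y-z$.

At time $t<n$ the standardised horizon is $(n-t)/(1+t)\le n$. Stopping is therefore optimal if $z+S_t\ge y\sqrt{1+t}$. Since $\sqrt{1+t}\le1+t/2$,
$$\tau_\alpha\le\rho=\inf\{t:S_t\ge d+yt/2\}.$$
For $w>0$,
$$\mathbb P^{-w}(\rho=\infty)=1-e^{-d(y+2w)}\le d(y+2w).$$
By (2.2), Lemma 5.1 and (5.1),
$$\frac{\mathbb E[M^-_{\tau_\alpha}]}{\mathbb E[\mu^-]}\le d\big(y+2m(z)\big)\le\alpha\big(2-m(y)^2+2m(y)m(z)\big)\le\alpha\big(2+m(z)^2\big)\le4\alpha.$$
We may thus take $\varphi(\alpha)=\min\{1,4\alpha\}$ in Lemma 2.1. Its integral is at most $\min\{\varepsilon,2\varepsilon^2\}$, which proves the first assertion of

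**Theorem 5.2.** *Let $q<\infty$ and let the horizon be fixed. Then $Q_\varepsilon\le1+2\varepsilon^2$ for every normal prior. The supremum over normal priors is at least $\Gamma(\varepsilon)$.*

The second assertion is proved in Appendix B.

Lemma 5.1 also explains the numerical observation of JC. For a flat prior, their p-value boundary is $b_p(r,q)=\bar\Phi(z_\varepsilon(n))$ with $n=(1-r)/r$. The normal hazard rate $\phi(y)/\bar\Phi(y)$ is increasing. It equals $y$ plus the mean of the density proportional to $e^{-yw-w^2/2}$ on $w>0$, so it is at most $y+m(y)$. If $z=z_0(n)<y=z_\varepsilon(n)$, then
$$\log\frac{\bar\Phi(z)}{\bar\Phi(y)}\le(y-z)(y+m(y))\le\varepsilon\,m(y)(y+m(y))\le2\varepsilon.$$

**Corollary 5.3.** *For a flat prior and a fixed horizon,*
$$e^{-2/(1+2q)}\,b_p(r,\infty)\le b_p(r,q)\le b_p(r,\infty),\qquad 0<r<1,\quad q\ge0.$$

## 6. Arbitrary distributions for the number of patients

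The restrictions on the horizon in Theorems 4.1 and 5.2 cannot simply be removed. Fix a prior with $c_+=\mathbb E[\mu^+]>c_-=\mathbb E[\mu^-]$, and choose $\gamma>0$ with $(1+\gamma)c_-<c_+$. Let $N=1/\eta$ with probability $\gamma\eta^2$, and $N=\eta$ otherwise. As $\eta\to0$, we have $\mathbb E[N]\sim(1+\gamma)\eta$.

For each $x$, the total variation distance between $\mathbb P^x$ and $\mathbb P^0$ on $\mathcal F_\eta$ tends to zero. Put $s=\min\{\tau_0/\eta,1\}$. Dominated convergence gives
$$\begin{aligned}R^*_0/\eta&\ge\mathbb E^0\big[sc_++(1+\gamma-s)c_-\mathbb I(s<1)\big]-o(1)\\&\ge(1+\gamma)c_-+\big(c_+-(1+\gamma)c_-\big)\mathbb E^0[s]-o(1).\end{aligned}$$
Immediate acceptance shows that $R^*_0/\eta\le(1+\gamma)c_-$. Hence $\mathbb E^0[s]\to0$. Whichever decision it takes, a rule with $\tau\le\tau_0$ therefore has
$$R_\varepsilon(\tau,D)/\eta\ge(1+\varepsilon)(1+\gamma)c_--o(1).$$

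Now sample until time $\eta^{-1/2}$ and decide by the sign of $S$. Here $H(\eta^{-1/2})\sim\eta$, and wrong decisions cost $o(\eta)$. Thus $R^*_\varepsilon/\eta\le c_++\varepsilon c_-+o(1)$. Letting $(1+\gamma)c_-\uparrow c_+$ yields

**Theorem 6.1.** *For every prior with $c_+>c_-$, the supremum of $Q_\varepsilon$ over two-point horizons is at least $(1+\varepsilon)c_+/(c_++\varepsilon c_-)$.*

The ratio $c_-/c_+$ can be made arbitrarily small among two-point priors, and also among normal priors. This gives the last row of the table in Section 1.

## 7. Discussion

### 7.1. On the two rates

The two rates reflect the cost of withholding acceptance from an ineffective treatment with probability $a$. Against a single alternative and with a long horizon, this cost is proportional to $-\log(1-a)$. It is strictly convex, so the best $a$ changes smoothly with $\varepsilon$. Under a truncated prior, the cost accumulates over many scales of effect sizes, and (3.1) shows that it is asymptotically linear in $a$. The best $a$ then jumps from zero to one. By (3.3), the jump occurs at
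$$\mathbb E[N]\sim2\,\frac{1+2q}{1+q}\,\frac1{\delta^2}\log\frac1\delta\,\log\log\frac1\delta .$$
The factor $(1+2q)/(1+q)$ is the one that JC found in the p-value boundary.

### 7.2. Model applications

In terms of regret, the conjecture holds for the upper boundary. At $q=5$ the loss is at most $9.1\%$ in every model. With a fixed horizon it is at most $1.7\%$ for normal priors and $0.36\%$ for two-point priors. At $q=1000$, the example discussed by JC, it is always below $0.05\%$.

There is no such uniform guarantee for error probabilities. By Theorem 3.2, however large $q$ is, the two boundaries can lead to almost opposite decisions about a slightly inferior treatment.

### 7.3. Limitations and further research

The example in Section 3 is asymptotic and involves an iterated logarithm. It rules out a better uniform bound, but does not show that the worst case is approached at realistic horizons.

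We have not found the exact worst case for normal priors. The two bounds on $\sup Q_\varepsilon-1$ in Theorem 5.2 differ by a factor tending to four as $q\to\infty$. We also do not know whether the loss is $O(q^{-2})$ uniformly over all symmetric priors with a fixed horizon.

## Appendix A. Proof of Lemma 3.1

Fix $0<\eta<1$ and put $\beta=(2(1-\eta)\log k)^{1/2}$. Write $x=e^{-u}$, with $u$ in $I=[\log k,\,k-\log k]$, and set
$$t_u=\beta^2/x^2,\qquad Z_u=\exp(xS_{t_u}-\beta^2/2).$$
For large $k$ we have $t_u\le T$ throughout $I$. Since $Z_u$ is the density of $\mathbb P^x$ with respect to $\mathbb P^0$ on $\mathcal F_{t_u}$,
$$\mathbb E^x[\tau\wedge T]\ge t_u\,\mathbb E^0[Z_u;\tau>t_u]\ge t_u\,\mathbb E^0[Z_u;\tau>T].$$
Let $\tilde Z_u=Z_u\,\mathbb I(Z_u\le k^{1-\eta/2})$ and $\bar Z=|I|^{-1}\int_I\tilde Z_u\,du$. Integration gives
$$\int_{k\delta}^{1/k}x\,\mathbb E^x[\tau\wedge T]\,dx\ge\beta^2|I|\,\mathbb E^0[\bar Z;\tau>T]\ge\beta^2|I|\big(\mathbb P^0(\tau>T)-\mathbb E^0|\bar Z-1|\big).\tag{A.1}$$

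The variable $\bar Z$ does not depend on $\tau$, and we claim that it tends to one in $L^2(\mathbb P^0)$. Under $\mathbb P^x$, $\log Z_u$ is normal with mean $\beta^2/2$ and variance $\beta^2$. Therefore
$$\mathbb E^0[\bar Z]=\Phi\Big(\frac{\eta\log k}{2\beta}\Big)\to1.$$
If $|u-v|\ge\log k$, then
$$\mathbb E^0[\tilde Z_u\tilde Z_v]\le\mathbb E^0[Z_uZ_v]=\exp(\beta^2e^{-|u-v|})\le\exp(\beta^2/k).$$
For all other pairs, the truncation gives $\mathbb E^0[\tilde Z_u\tilde Z_v]\le k^{1-\eta/2}$. Hence
$$\mathbb E^0[\bar Z^2]\le\exp(\beta^2/k)+\frac{2\log k}{|I|}\,k^{1-\eta/2}\to1,$$
which proves the claim. Since $\beta^2|I|\sim2(1-\eta)k\log k$ and $\eta$ is arbitrary, the lemma follows from (A.1). ∎

## Appendix B. The lower bounds in Theorems 4.1 and 5.2

Let $z\to\infty$ and put $\psi(z)=\phi(z)-z\bar\Phi(z)\sim\phi(z)/z^2$. In the normal case take $\nu=\mathcal N(1,z^{-2})$. In the two-point case, put mass $\psi(z)$ at $-1/z$ and the rest at $1$. In both cases $\mathbb E[\mu^-]=\psi(z)/z$.

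Fix $0<\gamma<1$ and take $N=nY$, where $Y$ has a fixed distribution with mean one and $n=2\gamma z/\psi(z)$. Then $x^+\nu(dx)$ converges weakly to a unit mass at $1$, and $nx^-\nu(dx)$ converges weakly to a mass $2\gamma$ at $0$.

*Step 1 (a good rule for finite $q$).* Let $d=\log(1+\varepsilon)$ and $\rho=\inf\{t:S_t\ge d+t/2\}$. Accept $A$ at $\rho$ if $\rho\le z$. Otherwise stop at time $z^5$ and decide by the sign of $S$.

For $x\ge3/4$ we have $\mathbb E^x[\rho]=d/(x-1/2)$ and $\mathbb P^x(\rho>z)\le\Phi((d-z/4)/\sqrt z)$. This bound, $\mathbb P(\mu<3/4)$ and $\mathbb E[\mu^-]$ all decay faster than any power of $z$. The sampling cost is therefore at most $2d+o(1)$.

For $x\le0$ we have $\mathbb P^x(\rho<\infty)\le e^{-d}$, so wrong acceptances at $\rho$ cost at most $2\gamma$. Wrong decisions at time $z^5$ cost at most $2n\,\mathbb E[|\mu|\bar\Phi(|\mu|z^{5/2})]$. In the two-point case this is at most $2n\bar\Phi(z^{5/2})+4\gamma\bar\Phi(z^{3/2})\to0$. In the normal case it is at most
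$$2nz\phi(z)\int|x|\,e^{z^2x-z^5x^2/2}\,dx=O(z^4\cdot z^{-5})\to0.$$
Thus
$$R^*_\varepsilon\le2\gamma+2\log(1+\varepsilon)+o(1).\tag{B.1}$$

*Step 2 (the limiting rule accepts early).* Fix $T<\infty$ and put $a=\mathbb P^0(\tau_0>T)$. On $\mathcal F_T$, the law $\mathbb P^x$ is continuous in $x$ in total variation. Comparison with immediate acceptance gives
$$2\gamma\ge R^*_0\ge\mathbb E^1[\tau_0\wedge T]+2\gamma(1-a)-o(1).$$

Let $X_t=S_t-t/2$, the log-likelihood ratio of $\mathbb P^1$ to $\mathbb P^0$. Put $\eta_T=\mathbb E^1[(1-X_T)^+]$, which tends to zero as $T\to\infty$. Use $X\ge1-e^{-X}$ on $\{\tau_0\le T\}$, and $X\ge1-(1-X)^+$ on its complement. This gives
$$\tfrac12\mathbb E^1[\tau_0\wedge T]=\mathbb E^1[X_{\tau_0\wedge T}]\ge1-\mathbb P^0(\tau_0\le T)-\eta_T=a-\eta_T.$$
Combining the two displays, $\limsup a\le\eta_T/(1-\gamma)$.

*Step 3 (the resulting regret).* Consider rules with $\tau\le\tau_0$. To bound the lower limit of their regrets, we may pass to a subsequence along which the regrets are bounded. Since $n\to\infty$, the event $\{\tau\le T,\ D=-1\}$ then has $\mathbb P^1$-probability tending to zero. By absolute continuity on $\mathcal F_T$, the same holds under $\mathbb P^0$. Hence
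$$R_\varepsilon(\tau,D)\ge2\gamma(1+\varepsilon)(1-a)-o(1).$$
Letting $T\to\infty$ shows that the lower limit is at least $2\gamma(1+\varepsilon)$. Divide by (B.1) and let $\gamma\uparrow1$ to obtain $\Gamma(\varepsilon)$. Rescaling transfers the examples to the given horizon. ∎

## Appendix C. Proof of Lemma 5.1

Put $n'=(1+\alpha)n$.

*Step 1 ($z_\alpha(n)\le z_0(n')$).* Start $M$ at any $y$ and let $\tau\le n$. Since $\mathbb E[M^-_\tau]=\mathbb E[M^+_\tau]-y$,
$$\mathbb E[(n-\tau)g_\alpha(M_\tau)]\le\mathbb E[(n-\tau)M^+_\tau]+\alpha n\,\mathbb E[M^-_\tau]=\mathbb E[(n'-\tau)M^+_\tau]-\alpha ny.$$
Thus $U_\alpha(y,n)-ny\le U_0(y,n')-n'y$, which proves the claim.

*Step 2 ($z_0(n)/\sqrt n$ is non-increasing).* Consider the limiting problem with prior $\mathcal N(x/r,1/r)$, $x>0$, and horizon $1$. Immediate acceptance is optimal exactly when $x\ge\sqrt r\,z_0(1/r)$. Let $X=x+S$ and
$$h_r(t,v)=v\,(r+t)^{-3/2}\exp\Big(\frac{v^2}{2(r+t)}\Big).$$
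By Girsanov's theorem, an equivalent condition is that
$$\mathbb E^0[(1-\tau)h_r(\tau,X_\tau)^+]-h_r(0,x)\le0\qquad\text{for all }\tau\le1.\tag{C.1}$$
By Fatou's lemma, it suffices to consider stopping times up to which $X$ is bounded.

The function $h_r$ solves the backward heat equation. Let $\ell$ be the local time of $X$ at zero. By the Itô–Tanaka formula, the left hand side of (C.1) equals $\mathbb E^0[I^r_\tau]$, where
$$I^r_t=\frac12\int_0^t(1-u)(r+u)^{-3/2}\,d\ell_u-\int_0^th_r(u,X_u)^+\,du.$$
For $r<r'$, the function $\kappa(u)=((r'+u)/(r+u))^{3/2}$ is decreasing, and $h_r^+\ge\kappa h_{r'}^+$. Consequently,
$$I^r_\tau\le\int_0^\tau\kappa(u)\,dI^{r'}_u=\kappa(1)I^{r'}_\tau+\int_0^1|\kappa'(u)|\,I^{r'}_{\tau\wedge u}\,du.$$
So (C.1) for $r'$ implies (C.1) for $r$. Hence $\sqrt r\,z_0(1/r)$ is non-decreasing in $r$, as required.

*Step 3 (shifting the optimal rule).* Let $z_0(n)\le z<y<z_\alpha(n)$ and $d=y-z$. By Step 1, $y<z_0(n')$, so $U_0(y,n')>n'y$. Start $M$ at $y$, let $\tau$ be the smallest optimal stopping time for $U_0(y,n')$, and put $C=\{\tau=n'\}$. Outside $C$ we have $M_\tau>0$.

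The process $M-d$ has the law of the posterior mean started at $z$, where immediate acceptance is optimal for horizon $n$. Therefore
$$\begin{aligned}nz&\ge\mathbb E[(n-\tau)^+(M_\tau-d);C^c]\\&\ge U_0(y,n')-\alpha n\,\mathbb E[M_\tau;C^c]-dn\,\mathbb P(C^c)\\&>nz+\alpha n\,\mathbb E[M_\tau;C]+dn\,\mathbb P(C),\end{aligned}$$
where the last line uses $\mathbb E[M_\tau]=y$. It follows that
$$d\,\mathbb P(C)<\alpha\,\mathbb E[M^-_{n'};C].\tag{C.2}$$

*Step 4 (the terminal value on $C$).* Use the Brownian clock $s=t/(1+t)$, which runs up to $\theta=n'/(1+n')<1$. Let $c(s)$ be the boundary for $M$ in the problem $U_0(y,n')$. By Step 2, for $s<\theta$,
$$c(s)=\frac{1}{\sqrt{1+t}}\,z_0\Big(\frac{n'-t}{1+t}\Big)\ge z_0(n')\frac{\sqrt{1-t/n'}}{1+t}>y\,\frac{1-t/n'}{1+t}=y\Big(1-\frac s\theta\Big).$$

Condition on $M_{n'}=-w$, with $w>0$. In the new clock $M$ is then a Brownian bridge, which can be written as
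$$y\Big(1-\frac s\theta\Big)+\frac s\theta\big(\tilde W_u-w\big),\qquad u=\frac{\theta(\theta-s)}s,$$
for a standard Brownian motion $\tilde W$. The event $C$ becomes
$$\{\tilde W_u-w<\tilde c(u)\text{ for all }u>0\},\qquad\tilde c(u)=\frac\theta s\Big(c(s)-y\Big(1-\frac s\theta\Big)\Big).$$
Here $\tilde c$ is positive and does not depend on $w$. The constraint therefore holds automatically until $\tilde W$ first reaches $w$. By the strong Markov property at that time,
$$\mathbb P(C\mid M_{n'}=-w)=\int_0^\infty\frac w{\sqrt{2\pi u^3}}\,e^{-w^2/(2u)}\,p(u)\,du,$$
where $p(u)=\mathbb P(\tilde W_v<\tilde c(u+v)\text{ for all }v\ge0)$ does not depend on $w$. This conditional probability is thus $w$ times a non-increasing function of $w$.

The density of $M_{n'}$ at $-w$ is proportional to $e^{-(y+w)^2/(2\theta)}$. Since $\theta<1$, this is $e^{-yw-w^2/2}$ times a decreasing function. On $C\cap\{M_{n'}<0\}$, the variable $-M_{n'}$ therefore has density $we^{-yw-w^2/2}$ times a non-increasing function. Such a weight can only lower the mean, so
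$$\mathbb E[M^-_{n'};C]\le m(y)\,\mathbb P(C).$$

By (C.2), $y-z\le\alpha m(y)$ for every $y\in(z,z_\alpha(n))$. Since $m\le\sqrt2$ by (5.1), $z_\alpha(n)$ is finite. Letting $y\uparrow z_\alpha(n)$ completes the proof. ∎

## References

Anscombe, F. J. (1963). Sequential medical trials. *Journal of the American Statistical Association* 58, 365–383.

Campbell, S., Gaitsgori, G., Groenewald, R. and Karatzas, I. (2025). Grab it before it's gone: testing uncertain rewards under a stochastic deadline. arXiv:2503.06856.

Chernoff, H. and Petkau, A. J. (1981). Sequential medical trials involving paired data. *Biometrika* 68, 119–132.

Chernoff, H. and Ray, S. N. (1965). A Bayes sequential sampling inspection plan. *Annals of Mathematical Statistics* 36, 1387–1407.

Derrida, B. (1981). Random-energy model: an exactly solvable model of disordered systems. *Physical Review B* 24, 2613–2626.

Ekström, E. and Vaicenavicius, J. (2015). Bayesian sequential testing of the drift of a Brownian motion. *ESAIM: Probability and Statistics* 19, 626–648.

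El Karoui, N. (1981). Les aspects probabilistes du contrôle stochastique. *Lecture Notes in Mathematics* 876, 73–238. Springer.

Farrell, R. H. (1964). Asymptotic behavior of expected sample size in certain one sided tests. *Annals of Mathematical Statistics* 35, 36–72.

Garivier, A., Kaufmann, E. and Lattimore, T. (2016). On explore-then-commit strategies. *Advances in Neural Information Processing Systems* 29. arXiv:1605.08988.

Jennison, C., Johnstone, I. M. and Turnbull, B. W. (1982). Asymptotically optimal procedures for sequential adaptive selection of the best of several normal means. In *Statistical Decision Theory and Related Topics III*, Vol. 2, 55–86. Academic Press.

Jobjörnsson, S. and Christensen, S. (2018). Anscombe's model for sequential clinical trials revisited. *Sequential Analysis* 37, 115–144. arXiv:1712.05547.

Lai, T. L., Levin, B., Robbins, H. and Siegmund, D. (1980). Sequential medical trials. *Proceedings of the National Academy of Sciences* 77, 3135–3138.

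Lerche, H. R. (1986). The shape of Bayes tests of power one. *Annals of Statistics* 14, 1030–1048.

Robbins, H. and Siegmund, D. (1974). The expected sample size of some tests of power one. *Annals of Statistics* 2, 415–436.

Simons, G. (1986). Bayes rules for a clinical-trials model with dichotomous responses. *Annals of Statistics* 14, 954–970.

Simons, G., Yao, Y.-C. and Wu, X. (1989). Sequential tests for the drift of a Wiener process with a smooth prior, and the heat equation. *Annals of Statistics* 17, 783–792.
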